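# NONPARAMETRIC MAXIMUM LIKELIHOOD INFERENCE FOR THE PLANAR BOOLEAN MODEL OF DISCS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean model of discs is observed in one large square. Both the intensity and the radius distribution are unknown, and only the union of the discs is seen. We study the estimator that maximizes the exact likelihood over all intensities and all radius distributions on an interval $[a,b]$, $a>0$. The true distribution is assumed to have a density on $[a,b]$ that is bounded above and away from zero. We prove that the estimator converges at the parametric rate at every intensity. For each such distribution and all but countably many intensities, it is also asymptotically Gaussian and semiparametrically efficient. No mixing condition is imposed on the conditional law of the covered discs. The main tool is an exact representation of occlusion as interval censoring.

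*Keywords:* Boolean model; interval censoring; nonparametric maximum likelihood; occlusion; semiparametric efficiency

MSC 2020: Primary 62M30; 60D05. Secondary 62G20

## 1. Introduction

A picture of overlapping particles does not tell us how many particles there are. Some are covered entirely, and the sizes of the others form a biased sample. Recovering the intensity and the size distribution is therefore the basic problem in the statistics of the Boolean model (Molchanov (1997)).

For discs there are several nonparametric methods. Molchanov (1990) gives a kernel estimator based on exposed tangent points, whose asymptotics are studied by Heinrich and Werner (2000). Molchanov and Stoyan (1994) prove that the tangent point estimator of the intensity is asymptotically normal. Hug *et al.* (2014) obtain a family of asymptotically normal estimators of the radius distribution from contact distances. Each method uses a chosen summary of the image, and these results do not say how accurate an estimator based on the whole image can be.

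Van Lieshout and van Zwet (2001) proposed to use the likelihood. For a fixed radius they identified the covered germs as a Poisson process conditioned to cover a given set, and they noted that random radii can be treated in the same way. Their limit statements concern the Monte Carlo error for a fixed image. Nonparametric likelihood methods have also been developed for line segments seen through a window (Laslett (1982), Wijers (1997), van Zwet (1999)). There, however, an object is censored by the window and not by the other objects.

In this paper we analyse the nonparametric maximum likelihood estimator (NPMLE) under occlusion. We work in the plane with growing square windows, and assume that the radius density is bounded above and away from zero on $[a,b]$, $a>0$. The estimator involves no sieve, penalty or bandwidth. Theorem 1 shows that its error is of order $(\text{area})^{-1/2}$ at every intensity. Theorem 2 shows that, outside a countable set of intensities, it satisfies a functional central limit theorem and attains the information bound. Neither theorem restricts the area fraction. To our knowledge, even consistency of this estimator was not known.

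There are two obstacles. The likelihood contains the probability of covering a large random set, and we have no decay of correlations under the corresponding conditional law. Moreover, the NPMLE is discrete, so the fitted and the true laws of the covered discs are mutually singular. We deal with the second obstacle by revealing just enough about the discs to make their radii independent and interval censored. We deal with the first by deriving all estimates from the Poisson process itself, using only local comparisons for the conditional law.

Section 2 gives the likelihood and Section 3 the censoring construction. Section 4 treats parametric submodels. The two theorems are proved in Section 5, and Section 6 lists what remains open.

## 2. The likelihood of a Boolean model with random radii

A *germ* is a pair $z=(x,r)\in\mathbb R^2\times[a,b]$. Its closed disc is $B(x,r)$, and $\mathcal B(\omega)$ is the union of the discs of a configuration $\omega$. Let $W$ be a square, let $\tilde W$ be the concentric square whose side is longer by $2b$, and put $n=|\tilde W|$.

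**Definition 1.** Let $\Lambda$ be a finite measure on $[a,b]$, and let $X$ be a Poisson process on $\tilde W\times[a,b]$ with intensity measure $dx\,\Lambda(dr)$. The observed image is $Y=\mathcal B(X)\cap W$. The total mass $|\Lambda|$ is the *intensity* and $\Lambda/|\Lambda|$ is the *radius distribution*.

Throughout, the true parameter is $\Lambda_0=\lambda F$, where $\lambda>0$ and the probability measure $F$ has a density on $[a,b]$ that is bounded above and away from zero. The symbols $\mathbb P$ and $\mathbb E$ refer to $\Lambda_0$, and $p<1$ is the area fraction. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Lambda_0)$, and put $\Lambda(f)=\int f\,d\Lambda$ and $X(f)=\sum_if(r_i)$. Limits are taken as $n\to\infty$, and 'w.h.p.' means with probability tending to one. Constants $c,C$ do not depend on $n$.

We divide $\tilde W$ into equal squares, called *blocks*, with side between 1 and 2. A family of variables indexed by blocks is *local* if each depends only on the germs within a fixed distance of its block. Such a family splits into a bounded number of classes of independent variables.

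A configuration is *generic* if it has none of the following degeneracies:

- two circles are tangent or equal;
- three circles share a point;
- a circle is tangent to one of the four lines bounding $W$;
- two circles meet on one of these lines;
- a circle passes through a corner of $W$.

Whatever the radii, almost every choice of centres is generic. A germ is *hidden* if the part of its circle in $W$ is covered by the interiors of the other discs, and *exposed* otherwise. In a generic configuration an exposed germ has an arc in the interior of $W$ that misses all other discs. Hence both properties are stable under small perturbations, and the image $y$ determines the set $\mathbf z(y)=\{(x_j,r_j)\}$ of exposed germs. From now on the index $j$ in sums and products runs over these germs. Put
$$\mathcal C=y\setminus\mathcal B(\mathbf z(y)),\qquad \mathcal D=\{(x,r)\in\tilde W\times[a,b]:B(x,r)\cap W\subseteq y\}.$$
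Let $\mu_\Lambda=\sum_m (m!)^{-1}(dx\,\Lambda(dr))^{\otimes m}$, and define
$$Z(\Lambda)=Z_y(\Lambda)=\mu_\Lambda\{\omega\subseteq\mathcal D:\mathcal B(\omega)\supseteq\mathcal C\}.$$
The next lemma is the random radius form of Lemma 1 of van Lieshout and van Zwet (2001). Sums over $y$ run over images of generic configurations.

**Lemma 1.** *Under $\Lambda$, the expectation of $f(Y)\ge0$ is*
$$\exp(-n|\Lambda|)\int\sum_{y:\,\mathbf z(y)=\mathbf z}f(y)Z_y(\Lambda)\,\mu_\Lambda(d\mathbf z).$$

*Proof.* A generic configuration has image $y$ exactly when it is $\mathbf z(y)\cup\omega$ for some $\omega\subseteq\mathcal D$ covering $\mathcal C$. Now use the identity
$$\int\sum_{\mathbf z\subseteq\mathbf x}h(\mathbf z,\mathbf x\setminus\mathbf z)\,\mu_\Lambda(d\mathbf x)=\iint h(\mathbf z,\omega)\,\mu_\Lambda(d\mathbf z)\,\mu_\Lambda(d\omega).\qquad\square$$

Taking the density with respect to Lebesgue measure for centres and counting measure for radii gives the usual nonparametric likelihood,
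$$L(\Lambda)=\exp(-n|\Lambda|)\,Z(\Lambda)\prod_j\Lambda\{r_j\}.\tag{1}$$
An NPMLE $\hat\Lambda$ is any measurable choice of a maximizer of $L$ over all finite measures on $[a,b]$.

Let $\Pi_\Lambda$ be the law of a Poisson process on $\mathcal D$ with intensity $dx\,\Lambda(dr)$, and put $\Pi_0=\Pi_{\Lambda_0}$. Write $\mathrm{cov}(S)$ for the event that this process covers $\mathcal C\cap S$, and $\mathrm{cov}$ for $\mathrm{cov}(\mathbb R^2)$. The conditional law of the hidden germs is $\pi_\Lambda=\Pi_\Lambda(\cdot\mid\mathrm{cov})$.

**Lemma 2.** *Let $S$ be a closed square and let $N_S$ be the number of discs meeting it. There is a set $\mathcal Y(X)$ of at most $C^{1+N_S}$ images $y$, each with $\mathbf z(y)\subseteq X$, such that for all $f\ge0$,*
$$\mathbb E\Big[f(Y)\frac{\Pi_0(\mathrm{cov}(S^c))}{\Pi_0(\mathrm{cov})}\Big]\le\mathbb E\sum_{y\in\mathcal Y(X)}f(y).$$

*Proof.* In Lemma 1, the ratio replaces coverage of $\mathcal C$ by coverage of $\mathcal C\setminus S$. Reading the proof backwards gives the inequality, where $\mathcal Y(X)$ consists of those $y\supseteq\mathcal B(X)\cap W$ with $\mathbf z(y)\subseteq X$ and $y\setminus\mathcal B(X)\subseteq S$.

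The boundary of such a $y$ relative to $W$ lies in $\mathcal B(X)$. So $y\setminus\mathcal B(X)$ is a union of components of $W\setminus\mathcal B(X)$ contained in $S$. The boundary of a union of $m$ discs has $O(m)$ vertices (Kedem *et al.* (1986)), and the circles meet $\partial W$ in $O(m)$ points. Hence there are $O(1+N_S)$ such components. $\square$

## 3. Occlusion as interval censoring

We shall question the germs one at a time until it is certain which of them are hidden. As in communication complexity (Yao (1979)), the configurations giving the same answers then form a product set. Each germ is finally confined to a segment along which its radius varies. These segments must be long enough for their reciprocal lengths to have a moment of order greater than one. To achieve this, we let a circle that is close to a degeneracy grow about the point where the degeneracy would occur.

Divide $[a,b]$ into $k$ equal *bins*, where $k$ does not depend on $n$. The *box* of a germ is the product of its block and its bin. A *test* is one degeneracy for one tuple of at most three germs. We include it if the blocks involved are within distance $2b$ of each other, and within $b$ of any line or corner involved. Internal and external tangency are separate tests, as are tangencies from the two sides of a line.

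The degenerate set $\Sigma$ of a test consists of the tuples $(w+r_iu_i,r_i)_i$. Here $w$ ranges over the plane, a line or a point, and the $r_i$ are real. The unit vectors $u_i$ are free, equal, opposite, or fixed normal to the line, according to the type of test. The parameter space is an irreducible variety and $\Sigma$ has codimension one, so $\Sigma$ lies in the zero set of an irreducible polynomial $\Gamma$. Differentiating in $r_i$ gives
$$\nabla_i\Gamma\cdot(u_i,1)=0\quad\text{on }\Sigma,\tag{2}$$
where $\nabla_i$ is the gradient in $z_i$. Different tests have non-proportional polynomials. Indeed, $\Gamma$ involves every member of its tuple, and tests on the same tuple differ in their explicit equations or in the translations that preserve them.

We need two volume estimates on bounded sets. First, $\Sigma$ lies in the zero set of a polynomial of degree at most six whose leading form in the centres is nonzero and free of the radii. For three circles, take the Cayley–Menger determinant. For two circles meeting on a line, take the resultant of their equations on that line. The other cases are linear or quadratic. The sublevel estimate for polynomials (Carbery and Wright (2001)) therefore gives, uniformly in the radii,
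$$\mathrm{vol}\{\text{centres}:\mathrm{dist}(z,\Sigma)\le\varepsilon\}\le C\varepsilon^{1/6}.\tag{3}$$

Second, let $\Gamma'$ be a nonzero partial derivative of $\Gamma$, or the polynomial of another test sharing a germ with the first. There is $s\in(0,1/8]$ such that
$$\mathrm{vol}\{z:\mathrm{dist}(z,\{\Gamma=0\})\le\varepsilon,\ |\Gamma'(z)|\le\eta\}\le C\varepsilon\eta^{8s},\qquad \varepsilon\le\eta.\tag{4}$$
To see this, let $d$ be the number of variables. As $\Gamma$ and $\Gamma'$ are coprime, their common zeros have dimension at most $d-2$. By Łojasiewicz's inequality (Bochnak *et al.* (1998)), the set in (4) lies within $\rho=C\eta^{8s}$ of these zeros for some $s$. In a ball of radius $\rho$, the $\varepsilon$-neighbourhood of a variety of codimension $m$ and bounded degree has volume at most $C\varepsilon^m\rho^{d-m}$ for $\varepsilon\le\rho$ (Wongkew (1993)). So our set is covered by $C\rho^{2-d}$ balls of radius $\rho$, and has volume at most $C\varepsilon\rho^{d-1}$ in each. Up to translation there are finitely many pairs $\Gamma,\Gamma'$, so one $s$ serves for all.

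A germ *reports* a number $w$ at precision $h$ by announcing $\lfloor w/h+U\rfloor$, where $U$ is a fresh, public, uniform variable on $[0,1]$. All selections below follow fixed measurable rules, with ties broken by independent labels on the germs.

**Algorithm 1.** Reveal all boxes. For each test separately, perform rounds $m=1,2,\dots$ with $h=2^{-m}$. Let $\mathcal R$ denote the closure of the set of positions of the tuple consistent with its boxes and with the reports made so far in this test.

- Each member reports its three coordinates at precision $h$. Stop if $\mathcal R\cap\Sigma=\emptyset$.
- Select $\zeta_m\in\mathcal R\cap\Sigma$, together with its unit vectors.
- If $|\nabla\Gamma(\zeta_m)|\ge h^{1/4}$, each member $i$ reports $\nabla_i\Gamma(\zeta_m)\cdot z_i/|\nabla\Gamma(\zeta_m)|$ at precision $h^{1+s}$. Stop if now $\mathcal R\cap\Sigma=\emptyset$.

For each germ $i$, take one of its tests with the most rounds. Let $u_i$ be its unit vector at the last point selected in that test, or a fixed unit vector if there is none. Reveal $q_i=x_i-r_iu_i$.

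In round $m$ the diameter of $\mathcal R$ is at most $3h$, so the algorithm terminates on generic configurations. Let $I_i^*$ be the interval of those $r$ for which $(q_i+ru_i,r)$ has the block and the reports of germ $i$. Let $I_i$ be its intersection with the bin of that germ. Let $\mathcal F$ be the $\sigma$-field generated by everything revealed.

**Proposition 1.** *(i) The set of hidden germs is $\mathcal F$-measurable. Given $\mathcal F$, all radii are independent, with laws $\Lambda_0(\cdot\mid I_i)$.*

*(ii) For every finite $\Lambda$ and every function $f\ge0$ of the revealed data,*
$$Z(\Lambda)\,\pi_\Lambda(f)=Z(\Lambda_0)\,\mathbb E\Big[f\prod_{i\text{ hidden}}\frac{\Lambda(I_i)}{\Lambda_0(I_i)}\Bigm|Y\Big].\tag{5}$$
*On the left, the algorithm is run on the exposed germs together with a sample from $\pi_\Lambda$. The formula remains valid if $\Lambda$ varies from block to block.*

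*Proof.* Fix the number of germs and the auxiliary variables. Each report concerns one germ and is prescribed by earlier reports. So the configurations giving a particular transcript form a product of convex sets, on which the $u_i$ are constant. This product contains only generic configurations and is connected. Hence the set of hidden germs is constant on it. The map $(x,r)\mapsto(x-ru_i,r)$ carries $dx\,\Lambda(dr)$ to $dq\,\Lambda(dr)$. This proves (i).

Now move the hidden germs continuously within the product, and consider a point of $W$ outside the exposed discs. The set of times at which it is covered is closed. It is also open, because a point of $W$ on a hidden circle is interior to another disc. So the image does not change. The generic configurations counted by $Z$ are therefore partitioned into products of segments, of mass $\prod dq_i\,\Lambda(I_i)$. Whatever the radii, the $I_i$ almost surely have positive length. Comparing with $\Lambda_0$ gives (ii). $\square$

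**Lemma 3.** *Run the algorithm on $N$ germs whose centres are independent and uniform in given blocks. There are $\alpha>0$ and $\beta\in(1,2)$ with the following properties.*

*(i) For arbitrary fixed radii, $I_1^*$ has an endpoint within $t$ of $r_1$ with probability at most $CN^Ct^\alpha$. Here $C$ does not depend on $k$.*

*(ii) For independent radii with law $F$, the probability that $|I_1|<t$ is at most $CN^Ct^\beta$.*

*Proof.* Germ 1 belongs to at most $CN^2$ tests. Given the germs, the fractional parts of the numbers $w/h+U$ are independent and uniform; for a report that is not made, use $U$ itself. The *rate* of a report is the absolute derivative of $w/h$ in the direction $(u_1,1)$. It is at most twice the reciprocal of the precision. A report can produce an endpoint within $t$ of $r_1$ only if its fractional part is within $t$ times its rate of $0$ or $1$.

A test with $\mathrm{dist}(z,\Sigma)>\varepsilon$ stops once $3h<\varepsilon$, so its rates add up to at most $C\varepsilon^{-2}$. By (3), the probability in (i) is at most $CN^2(\varepsilon^{1/6}+t\varepsilon^{-2})+Ct$, where the last term accounts for the sides of the block. Taking $\varepsilon=t^{1/3}$ proves (i).

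For (ii), write $d(z)=\mathrm{dist}(z,\{\Gamma=0\})$. We claim that a test can survive round $m$ only on the event
$$E_m=\{d(z)\le Ch^{1+s}\}\cup\{d(z)\le3h,\ |\nabla\Gamma(z)|\le Ch^{1/4}\}.$$
This is clear if $g=|\nabla\Gamma(\zeta_m)|<h^{1/4}$. Otherwise some $\zeta\in\Sigma$ remains in $\mathcal R$ at the end of the round, and
$$|\Gamma(z)|\le|\nabla\Gamma(\zeta_m)\cdot(z-\zeta)|+Ch^2\le Cgh^{1+s}.$$
For small $h$, the derivative of $\Gamma$ in the direction of $\nabla\Gamma(\zeta_m)$ is at least $g/2$ within distance $h$ of $z$. So $d(z)\le Ch^{1+s}$. Enlarging $C$ takes care of the remaining $h$.

By (4) and the tube estimate, $E_m$ has probability at most $Ch^{1+s}$. The probability that it occurs for two given tests containing germ 1 is at most $Ch^{1+2s}$. Attach to each test containing germ 1 the first $m$ for which $E_m$ fails. Let $m_1\ge m_2$ be the two largest of these numbers, with missing values set to zero. They depend only on the germs.

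A report in a round $m>m_2$ belongs to the test that supplies $u_1$. The last point selected in that test is within $3h$ of $\zeta_m$, whenever $\zeta_m$ is defined. By (2), a gradient report in such a round has rate at most $Ch\cdot h^{-1/4}\cdot h^{-1-s}\le C/h$. The coordinate reports obey the same bound. Thus each rate has an upper bound depending only on the germs, and these bounds add up to at most
$$\Theta=C\big(2^{m_1}+N^22^{(1+s)m_2}\big).$$
The tail estimates above give $\mathbb E\Theta^{\beta_0}\le CN^C$ for $1<\beta_0<(1+2s)/(1+s)$.

If $|I_1|<t$, both endpoints are within $t$ of $r_1$. Each comes from a report or from a face of the box. One report can produce both only if $t\Theta\ge1$. Let $F_1$ and $F_2$ be the events that $z_1$ is within $t$ of at least one and at least two faces. Their probabilities are $O(t)$ and $O(t^2)$. The conditional probability of $|I_1|<t$ is at most
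$$C\min(1,t\Theta)^2+Ct\Theta\mathbf 1_{F_1}+\mathbf 1_{F_2}.$$
Hölder's inequality gives (ii) with $\beta=2-1/\beta_0$. $\square$

Let $N_Q$ be the number of germs in a block $Q$. By Lemma 3(ii), for every $w>0$ and $0\le\beta'<\beta$,
$$\mathbb E\Big[\exp(wN_Q)\sum_{x_i\in Q}|I_i|^{-\beta'}\Big]\le C.\tag{6}$$
Fix $\sigma<1/2$ and $\gamma$ with $2-2\sigma<1/\gamma<\beta$. Put
$$\tau=n^{-\gamma},\qquad \Omega=\{|I_i|\ge\tau\text{ for all }i\}.$$
Then $1/2<\gamma<1$, $n^{-1/2}\tau^{\sigma-1}\to0$ and $\mathbb P(\Omega^c)\le Cn\tau^\beta\to0$.

## 4. Parametric submodels

For a positive function $\theta$, the likelihood ratios of $\theta\Lambda_0$ to $\Lambda_0$ for the complete and the observed data are
$$\rho_\theta=\exp\{-n\Lambda_0(\theta-1)\}\prod_i\theta(r_i),\qquad \mathrm{LR}(\theta)=\mathbb E[\rho_\theta\mid Y].$$
By Lemma 1,
$$\mathrm{LR}(\theta)=\exp\{-n\Lambda_0(\theta-1)\}\frac{Z(\theta\Lambda_0)}{Z(\Lambda_0)}\prod_j\theta(r_j).\tag{7}$$
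An *$m$-step function* is constant on each of $m$ equal subintervals of $[a,b]$. Let $P_m$ be the orthogonal projection onto these functions, and let $P_\infty$ be the identity. For measures, put $(P_m\Lambda)(f)=\Lambda(P_mf)$.

We use the classical tangent points. Let $X^t$ consist of the germs whose lowest point lies in $W$ and in no other disc. Let $V=|W\setminus Y|$, so that $V/n\to1-p$ in probability. Order the germs by the height of their lowest point. Such a point can be covered only by an earlier disc, so membership of $X^t$ is predictable. Consequently $X^t(f)-V\Lambda_0(f)$ is a compensated Poisson integral. It is a function of $Y$. Its variance and its covariance with $X(f)$ both equal $\|f\|^2\mathbb EV$.

**Lemma 4.** *Put $c_0=(1-p)/4$, and consider $\log\mathrm{LR}(\theta)+c_0n\|\sqrt\theta-1\|^2$ for $m$-step functions $\theta$.*

*(i) For fixed $m$ and $K$, its supremum over $1/K\le\theta\le K$ is $O_P(1)$.*

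*(ii) For $m=\lceil\sqrt n\rceil$, its supremum over $1/n\le\theta\le n$ is $O_P(\sqrt n\log n)$.*

*Proof.* Let $\log M_\theta=X^t(\log\theta)-V\Lambda_0(\theta-1)$. Since $\log\theta\le2(\sqrt\theta-1)$,
$$\log M_\theta\le-\frac V2\|\sqrt\theta-1\|^2+2\sum_J\frac{(X^t(\mathbf 1_J)-V\Lambda_0(J))^2}{V\Lambda_0(J)}.$$
The sum runs over the $m$ intervals and is $O_P(m)$.

The ratio $\rho_\theta/M_\theta$ is a stochastic exponential in the above ordering. Hence $\mathbb E[\mathrm{LR}(\theta)/M_\theta]\le1$. Also,
$$\log\frac{\mathrm{LR}(\theta)}{M_\theta}=\log\mathbb E\Big[\prod_{X\setminus X^t}\theta(r_i)\Bigm|Y\Big]-(n-V)\Lambda_0(\theta-1).$$
The first term on the right is convex and increasing in $\log\theta$.

For (ii), round $\log\theta$ up to a multiple of $n^{-2}$. This costs $O(1)$. There are $\exp(O(m\log n))$ grid points, so Markov's inequality finishes the proof.

For (i), use a grid of mesh $n^{-1/2}$. The second term has Hessian $O(n)$. So on each grid cube the expression exceeds its maximum over the corners by at most $C$. For any $c>0$, the sum of $\exp(-cn\|\sqrt\theta-1\|^2)\mathrm{LR}(\theta)/M_\theta$ over the grid has bounded mean. Taking $c$ small proves (i). $\square$

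The score in the direction $f\in L^2(\Lambda_0)$ is
$$S_n(f)=n^{-1/2}\,\mathbb E[X(f)-n\Lambda_0(f)\mid Y].$$
The next proof combines two familiar properties of Fisher information, additivity and monotonicity under processing of the data, with a blocking argument like that of Newman (1980).

**Proposition 2.** *(i) The limit $i_\lambda(f)=\lim\mathbb ES_n(f)^2$ exists, and $S_n(f)$ is asymptotically $\mathcal N(0,i_\lambda(f))$. We have $i_\lambda(f)=\langle f,\mathcal If\rangle$ for a self-adjoint operator with $1-p\le\mathcal I\le1$.*

*(ii) Call $\lambda$* regular *if it is a continuity point of $\lambda\mapsto i_\lambda(f)$ for every $f$. For given $F$, all but countably many $\lambda$ are regular.*

*(iii) If $\lambda$ is regular and $f$ is bounded, then*
$$\log\mathrm{LR}(1+f/\sqrt n)=S_n(f)-\tfrac12\langle f,\mathcal If\rangle+o_P(1).\tag{8}$$
*For fixed $m$, this is uniform over bounded sets of $m$-step functions.*

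*Proof.* (i) Pack $\tilde W$ with translates of the enlarged window $\tilde W'$ of a fixed square $W'$. The scores of the corresponding subimages are independent and identically distributed, with variance $v$, say. Let $\tilde S$ be their sum, multiplied by $(|\tilde W'|/n)^{1/2}$. Since $\tilde S$ is a function of $Y$,
$$\mathrm{cov}(\tilde S,S_n(f))=n^{-1/2}\mathrm{cov}(\tilde S,X(f))=\mathbb E\tilde S^2\to v.$$
Hence $\mathbb E(S_n(f)-\tilde S)^2=\mathbb ES_n(f)^2-v+o(1)$. It follows that $\mathbb ES_n(f)^2$ converges to the supremum of $v$ over $W'$, and the central limit theorem passes from $\tilde S$ to $S_n(f)$. Clearly $i_\lambda(f)\le\|f\|^2$. The lower bound follows from the Cauchy–Schwarz inequality applied to $S_n(f)$ and $X^t(f)-V\Lambda_0(f)$.

(ii) Let $X'=X\cup X''$ have parameter $\theta\Lambda_0$, where $\theta\ge1$ and $X''$ is independent of $X$. Then $\mathbb E[X(f)\mid X']=X'(f/\theta)$, and the image $Y'$ is a function of $(Y,X'')$. Therefore
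$$\mathrm{var}\,\mathbb E[X'(f/\theta)\mid Y']\le\mathrm{var}\,\mathbb E[X(f)\mid Y].\tag{9}$$
Constant $\theta$ shows that $\lambda^{-2}i_\lambda(f)$ is non-increasing. Since $i_\lambda(f)\le\lambda F(f^2)$, it suffices to check continuity for a countable dense set of $f$.

(iii) Let $f_n\to f$ uniformly. For $0\le t\le1$, let $\mathbb E_t$ refer to $(1+tf_n/\sqrt n)\Lambda_0$, and let $s_t$ be the derivative in $t$ of $\log\mathrm{LR}(1+tf_n/\sqrt n)$. Apply (9) starting from $(1-\varepsilon)\Lambda_0$, and let $\varepsilon\downarrow0$. Regularity gives $\limsup_n\sup_t\mathbb E_ts_t^2\le i_\lambda(f)$.

The law of each subimage is smooth in $t/\sqrt n$. So, uniformly in $t$,
$$\mathbb E_t\tilde S\to tv,\qquad\mathrm{var}_t\tilde S\to v,\qquad\mathrm{cov}_t(\tilde S,s_t)=\tfrac d{dt}\mathbb E_t\tilde S\to v.$$
Thus $\mathbb E_t(s_t-\tilde S+tv)^2\le i_\lambda(f)-v+o(1)$. The density of $\mathbb P$ with respect to $\mathbb P_t$ is bounded in $L^2(\mathbb P_t)$. Integrating over $t$ gives
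$$\mathbb E\big|\log\mathrm{LR}(1+f_n/\sqrt n)-\tilde S+v/2\big|\le C(i_\lambda(f)-v)^{1/2}+o(1).$$
Let $W'$ grow to obtain (8). Finally, $\log\mathrm{LR}(\theta)+n\Lambda_0(\theta)$ is convex in $\log\theta$. Pointwise convergence in probability of convex functions is locally uniform (Andersen and Gill (1982)), which gives the last claim. $\square$

## 5. Nonparametric maximum likelihood estimation

Let $e_n(r)$ be the probability that a germ of radius $r$, added to $X$ uniformly in $\tilde W$, is exposed. It converges uniformly to a limit that is at least $1-p$. We shall compare the NPMLE with the Horvitz–Thompson measure
$$\Lambda_n=\frac1n\sum_j\frac{\delta_{r_j}}{e_n(r_j)}.$$
This measure depends on the unknown parameter and has mean $\Lambda_0$. Put $G_n=\sqrt n(\Lambda_n-\Lambda_0)$. By locality, $\mathbb EG_n(f)^2\le C\|f\|^2$.

Bernstein's inequality gives $\mathbb P(|G_n(I)|>x|I|^{1/2})\le C\exp(-cx)$ for intervals with $|I|\ge1/n$. Take $x=M|I|^{\sigma-1/2}$ and sum over dyadic intervals. Decomposing an arbitrary interval dyadically, we obtain
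$$\sup_I\,|G_n(I)|/\max(|I|,1/n)^\sigma=O_P(1).\tag{10}$$
In particular $\Lambda_n(I)/\Lambda_0(I)\to1$ in probability, uniformly over $|I|\ge\tau$. Let $\Omega'$ be the event that all these ratios lie in $[1/2,2]$. It depends only on $Y$. Define
$$\mathcal L_K=\{g\Lambda_n:1/K\le g_j\le K\text{ for all }j\},\qquad g_j=g(r_j),$$
$$\mathcal M_K=\{\Lambda:|\Lambda|\le K,\ \Lambda(I)\ge|I|/K\text{ whenever }|I|\ge\tau\}.$$

### 5.1. The support of the estimator

For a block $Q$, let $Q\subset Q_1\subset\dots\subset Q_4$ be concentric squares, each obtained from the previous one by adding $\lceil2b\rceil+1$ layers of the grid. Put $d_Q=\Pi_0(\mathrm{cov}(Q_4^c))/\Pi_0(\mathrm{cov})$. By Lemma 2, $\mathbb Ed_Q\le C$. The Harris inequality (Last and Penrose (2017)) gives
$$\Pi_\Lambda(\mathrm{cov})\ge\Pi_\Lambda(\mathrm{cov}(Q_2))\,\Pi_\Lambda(\mathrm{cov}(Q_2^c)).\tag{11}$$

**Lemma 5.** *Fix $K$. W.h.p., $1/\Pi_\Lambda(\mathrm{cov}(Q_2))\le n^{o(1)}d_Q$ for all $Q$ and all $\Lambda\in\mathcal M_K$.*

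*Proof.* Let $\Pi'$ use $\Lambda$ for centres in $Q_3$ and $\Lambda_0$ elsewhere. By independence,
$$\Pi'(\mathrm{cov})\le\Pi_\Lambda(\mathrm{cov}(Q_2))\,\Pi_0(\mathrm{cov}(Q_4^c)).$$
Let $E$ be the event that $\Omega$ holds and no square $Q_3$ contains more than $k_n=2\log n/\log\log n$ germs. By (5),
$$\Pi'(\mathrm{cov})\ge c^{1+k_n}\,\mathbb P(E\mid Y)\,\Pi_0(\mathrm{cov}).$$
Since $\mathbb P(E)\to1$, the conditional probability exceeds $1/2$ w.h.p. $\square$

**Proposition 3.** *W.h.p., $L$ has a maximizer, and every maximizer lies in $\mathcal L_{K_0}$ with $K_0=7/(1-p)$.*

*Proof.* All statements below hold w.h.p. The derivative of $n^{-1}\log Z$ at $\Lambda$ in the direction $\delta_r$ is
$$\varphi_\Lambda(r)=\frac1n\int\mathbf 1_{\mathcal D}(x,r)\frac{\Pi_\Lambda(\mathrm{cov}(B(x,r)^c))}{\Pi_\Lambda(\mathrm{cov})}\,dx.$$
We first show that it is Lipschitz. Let $r<r'$ and $x\in Q$.

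The indicator changes between $r$ and $r'$ only if $x$ lies between the $r$- and $r'$-parallel sets of $(W\setminus Y)\cap Q_1$. The areas of these sets have ratio at most $(r'/r)^2$ (Kneser (1951)). So such $x$ have area $O(r'-r)$.

The coverage event changes only if $r^2<f(x)\le r'^2$, where $f(x)$ is the supremum of the squared distances from $x$ to the uncovered part of $\mathcal C$. Now $f(x)-|x|^2$ is convex. Hence, on the level curve $f=\min f+t$, the gradient is at least $2\sqrt t$, while the curve has length at most $2\pi\sqrt t$. By the coarea formula these $x$ have area at most $\pi(r'^2-r^2)$.

Both contributions require $\mathrm{cov}(Q_2^c)$. By (11) and Lemma 5, the Lipschitz constant of $\varphi_\Lambda$ is at most
$$Cn^{-1}\sum_Q1/\Pi_\Lambda(\mathrm{cov}(Q_2))\le n^{o(1)},$$
uniformly over $\mathcal M_K$.

Take $m=\lceil\sqrt n\rceil$. Integrating the derivative along the segment from $\Lambda$ to $P_m\Lambda$ gives
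$$|\log Z(\Lambda)-\log Z(P_m\Lambda)|\le n^{1/2+o(1)},\qquad\Lambda\in\mathcal M_K.$$
Let $\Lambda^*$ share the $\Lambda_0$-mass of each of the $m$ intervals equally among the exposed radii in it. For $\Lambda\in\mathcal M_K$ write $P_m\Lambda=\theta\Lambda_0$. The arithmetic–geometric mean inequality and (7) yield
$$\log L(\Lambda)-\log L(\Lambda^*)\le\log\mathrm{LR}(\theta)+n^{1/2+o(1)}.\tag{12}$$

Let $n_b\asymp n$ be the number of exposed germs. No germ of $\mathcal D$ is centred in $W\setminus Y$, so every $\Lambda$ satisfies $L(\Lambda)\le(|\Lambda|/n_b)^{n_b}\exp(-V|\Lambda|)$. Lemma 2 with $S=\tilde W$ gives $Z(\Lambda_0)\ge\Pi_0(\mathrm{cov})\ge\exp(-Cn)$, and hence $L(\Lambda^*)\ge n^{-n_b}\exp(-Cn)$. Therefore $L(\Lambda)\ge L(\Lambda^*)$ forces $|\Lambda|\le C$.

The condition defining $Z$ is locally constant at generic configurations. After integration over the centres, each term of $Z$ thus has a continuous kernel in the radii, and $Z$ is weakly continuous. So $L$ is upper semicontinuous and attains its maximum.

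At a maximizer, the perturbations $(1+\varepsilon f)\hat\Lambda$ give the self-consistency equation
$$(1-\varphi_{\hat\Lambda})\hat\Lambda=e_n\Lambda_n.\tag{13}$$
Thus $\hat\Lambda\ge e_n\Lambda_n$, and $\hat\Lambda\in\mathcal M_K$ for a fixed $K$. By (12) and Lemma 4(ii), the corresponding $\theta$ satisfies $\|\sqrt\theta-1\|^2\le n^{-1/2+o(1)}$.

Let $I$ be a union of consecutive steps with length of order $n^{-1/4}$. Then $\hat\Lambda(I)\le3\Lambda_0(I)$. By (13), $1-\varphi_{\hat\Lambda}\ge(1-p)/6$ at some point of $I$. The Lipschitz bound now gives $1-\varphi_{\hat\Lambda}\ge(1-p)/7$ everywhere, and the claim follows from (13). $\square$

We next show that short intervals are negligible under the fitted laws too.

**Lemma 6.** *For fixed $K$, $\sup_{\Lambda\in\mathcal L_K}\pi_\Lambda(\Omega^c)\to0$ in probability.*

*Proof.* Let $E_Q$ be the event that some germ in $Q$ has $|I_i|<\tau$. It depends only on the germs in $Q_1$, so under $\Pi_\Lambda$ it is independent of $\mathrm{cov}(Q_2^c)$. By (11) and Lemma 5, w.h.p.,
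$$\pi_\Lambda(E_Q)\le n^{o(1)}d_Q\,\Pi_\Lambda(E_Q)\le n^{o(1)}d_Qf_Q(Y).$$
Here $f_Q(Y)$ is the integral of the probability of $E_Q$ for the configuration $\mathbf z(Y)\cup\omega$. The integral is over $\omega$ centred in $Q_1$, with respect to $\mu_{\Lambda^+}$, where $\Lambda^+=(C/n)\sum_j\delta_{r_j}$.

Apply Lemma 2 to $\mathbb E[d_Qf_Q(Y)]$. For an upper bound, sum over all subsets of the germs of $X$ in $Q_1$ as the local exposed set, and let $\Lambda^+$ use all radii of $X$. Consider a subset of size $l$ and a configuration $\omega$ of size $m$, and apply the Mecke formula. The $i$th radius of $\omega$ may come from a germ not yet used, which contributes $C\Lambda_0$. Otherwise it repeats one of at most $l+i$ earlier radii, each with weight $C/n$. Every added germ multiplies the factor $C^{1+N_S}$ by at most $C$.

Use Lemma 3(ii) when there is no repetition, and Lemma 3(i) otherwise. This gives
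$$\mathbb E[d_Qf_Q(Y)]\le C\sum_{l,m}\frac{C^{l+m}}{l!\,m!}\Big[\tau^\beta+\tau^\alpha\frac{m(l+m)}n\prod_{i=1}^m\Big(1+\frac{l+i}n\Big)\Big]\le C\Big(\tau^\beta+\frac{\tau^\alpha}n\Big).$$
The last step uses the negative binomial series in $m$. Summing over at most $n$ blocks leaves a negative power of $n$. $\square$

### 5.2. Rate of convergence

Let $N^h$ and $N^b$ be the sums of the functions $\mathbf 1_{I_i}/\Lambda_0(I_i)$ over the hidden and the exposed germs. By Proposition 1(i) their means are $n(1-e_n)$ and $ne_n$ almost everywhere. Fixed null sets play no role, since the exposed radii avoid them. Let $\Xi$ and $\Xi^b$ be the centred sums. By (6) and locality, $\mathbb E\|\Xi\|^2+\mathbb E\|\Xi^b\|^2\le Cn$.

Put $\psi(y)=y-\log(1+y)\ge0$ and $\Delta=\Lambda-\Lambda_0$. Define
$$A(\Lambda)=\sum_{i\text{ hidden}}\log\frac{\Lambda(I_i)}{\Lambda_0(I_i)}-n\Delta(1-e_n)=\Delta(\Xi)-\sum_{i\text{ hidden}}\psi\Big(\frac{\Delta(I_i)}{\Lambda_0(I_i)}\Big),$$
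and let $R(\Lambda)=\mathbb E[\exp A(\Lambda)\mid Y]$. By (1) and (5), up to a term not depending on $g$, $\log L(g\Lambda_n)$ equals
$$\ell(g)=-\sum_j\psi(g_j-1)+\log R(g\Lambda_n).\tag{14}$$
By (5) and Lemma 6, uniformly over $\mathcal L_K$,
$$R(\Lambda)=(1+o_P(1))\,\mathbb E[\mathbf 1_\Omega\exp A(\Lambda)\mid Y].\tag{15}$$

Call a germ *cut* if $I_i$ is not its whole bin. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ is the centred contribution of the cut hidden germs. Then $\Xi''$ is a $k$-step function.

We shall twice use the following observation. If $f$ is a nonnegative combination of indicators of intervals of length at least $\tau$, then
$$f\le2\bar f,\qquad\text{where }\bar f(r)=\frac1{2\tau}\int_{[r-\tau,r+\tau]\cap[a,b]}f(u)\,du.\tag{16}$$

**Lemma 7.** *Given $K,t,\delta>0$, we can choose $k$ so that the variables*
$$T_l=\sup_{g\Lambda_n\in\mathcal L_K}\Big\{(g\Lambda_n-\Lambda_0)(P_l\Xi')-\delta\sum_j(g_j-1)^2\Big\}$$
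*satisfy $\limsup_n\mathbb E[\mathbf 1_{\Omega\cap\Omega'}\exp(tT_l)]\le C$, with one constant for all $l\in\{k,2k,\dots,\infty\}$.*

*Proof.* Let $H_{w,\kappa}(y)=\sup_{|u|\le w}\{uy-u^2/(2\kappa)\}$ be Huber's function. It satisfies $|H'|\le w$, $0\le H''\le\kappa$ and $H'^2\le2\kappa H$. Put $\Phi_{w,\kappa}(f)=n\Lambda_0(H_{w,\kappa}(f/n))$.

*An exponential bound.* Let $\Psi=\sum_Q\xi_Q$ be $\Xi'$ or $\Xi^b$, split by blocks. Suppose that
$$\mathbb E\big[\langle f,\xi_Q\rangle^2\exp(Cw\|\xi_Q\|_1)\big]\le\varpi\|f\|^2\quad\text{for all }f\text{ and }Q.$$
We claim that $\mathbb E\exp\Phi_{w,\kappa}(\Psi)$ is bounded if $\kappa\varpi\le c$. Here $c$ and $C$ depend only on the range of dependence.

By convexity it suffices to treat one class of independent blocks, at the cost of multiplying $w$ and $\kappa$ by constants. For a fixed function $f$,
$$\Phi(f+\xi)-\Phi(f)=\langle H'(f/n),\xi\rangle+\varepsilon,\qquad0\le\varepsilon\le\kappa\|\xi\|^2/(2n).$$
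Both the left side and the inner product are at most $w\|\xi\|_1$ in modulus. The inner product has mean zero, and $\|H'(f/n)\|^2\le2\kappa\Phi(f)/n$. Moreover $\|\xi_Q\|_1\le N_Q+\mathbb EN_Q$. Expanding the exponential and using (6), we get, for $1\le u\le2$,
$$\mathbb E\exp\{u\Phi(f+\xi)\}\le\exp\{(u+4\kappa\varpi/n)\Phi(f)+C/n\}.$$
Starting from $u=1$, integrate out the at most $n$ blocks one by one. This proves the claim.

To bound $\varpi$, use Proposition 1(i) and Jensen's inequality. They show that the expectation defining it is at most $C_w\mathbb E[N_Q\exp(CwN_Q)\sum f(r_i)^2]$, where the sum runs over the contributing germs in $Q$. So $\varpi\le C_w$ for $\Xi^b$. For $\Xi'$, Lemma 3(i) gives $\varpi\le C_wk^{-\alpha}$. In both cases $C_w$ does not depend on $k$.

*Reduction to this bound.* In the rest of the proof, constants do not depend on $k$ or $l$. Put $\zeta=P_l\Xi'/n\ge-1$ and $\zeta_1=\min(\zeta,4)$. Write $\Phi=\Phi_{1,1}(\Xi')$. By Jensen's inequality, $n\Lambda_0(\zeta_1^2)$ and $n\Lambda_0((\zeta-1)_+)$ are at most $C\Phi$.

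On $\Omega$, the uncentred version $f$ of $\zeta$ satisfies (16) and $f-1\le\zeta\le f$. Hence $(\zeta-4)_+\le2\,\overline{(\zeta-1)_+}$. On $\Omega'$, a measure $\Lambda\in\mathcal L_K$ gives mass $O(\tau)$ to intervals of length $2\tau$. So $n\Lambda((\zeta-4)_+)\le C\Phi$. Maximizing over each $g_j$ now gives, on $\Omega\cap\Omega'$,
$$tT_l\le C\Phi+\sum_jh(r_j)-tn\Lambda_0(\zeta_1),\qquad h=t\zeta_1/e_n+C\zeta_1^2.$$
The function $h$ is bounded and $\mathcal F$-measurable. By Proposition 1(i),
$$\mathbb E\Big[\exp\sum_jh(r_j)\Bigm|\mathcal F\Big]\le\exp\langle\exp(h)-1,\ ne_n+\Xi^b\rangle.$$
The part of the exponent involving $ne_n$ is at most $tn\Lambda_0(\zeta_1)+C\Phi$. Let $w$ be a constant bounding $|\exp(h)-1|$. By the definition of $H$, the other part is at most $C\Phi/\kappa+\Phi_{w,\kappa}(\Xi^b)$ for any $\kappa>0$. Thus
$$\mathbb E[\mathbf 1_{\Omega\cap\Omega'}\exp(tT_l)]\le\mathbb E\exp\{C(1+1/\kappa)\Phi_{1,1}(\Xi')+\Phi_{w,\kappa}(\Xi^b)\}.$$
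Apply the Cauchy–Schwarz inequality, noting that $u\Phi_{w,\kappa}=\Phi_{uw,u\kappa}$. Choose $\kappa$ small enough for the exponential bound to apply to $\Xi^b$. Then choose $k$ large enough for it to apply to $\Xi'$. $\square$

We now fix the constants. Put $K=2K_0^2$, and choose $\delta$ with $\psi(g-1)\ge2\delta(g-1)^2$ on $[1/K,K]$. Choose $\nu\in(1,4/3]$ so close to one that
$$\theta^\nu-1-\nu(\theta-1)\le\tfrac12c_0(\sqrt\theta-1)^2,\qquad1/K\le\theta\le K.\tag{17}$$
Take $k$ from Lemma 7 with $t=\nu/(\nu-1)\ge4$. Let
$$\mathcal N_M=\Big\{g\Lambda_n\in\mathcal L_K:\sum_j(g_j-1)^2\le M^2\Big\}.$$
Call a family of variables $\eta_{n,l}$ *negligible* if $\lim_l\limsup_n\mathbb P(|\eta_{n,l}|>\varepsilon)=0$ for all $\varepsilon>0$. Here $l$ runs through the multiples of $k$.

**Lemma 8.** *Fix $M$. Uniformly over $\Lambda\in\mathcal N_M$, we have $\log R(\Lambda)\ge-O_P(1)$, and $\log R(\Lambda)-\log R(P_l\Lambda)$ is negligible.*

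*Proof.* We first treat $A$, working on $\Omega$. By (16), $N^b\le2n+C\tau^{-1/2}\|\Xi^b\|\le3n$ w.h.p. For any $\mathcal F$-measurable function $\chi$, the Cauchy–Schwarz inequality gives
$$\sqrt n\,|\Delta(\chi)|\le|G_n(\chi)|+CM\Lambda_n(\chi^2)^{1/2}.\tag{18}$$
Given $\mathcal F$, the mean of $G_n(\chi)$ is $n^{-1/2}\langle\chi/e_n,\Xi^b\rangle$. Its variance and the mean of $\Lambda_n(\chi^2)$ are at most $C\Lambda_0(\chi^2N^b)/n$. Therefore
$$\sup_{\mathcal N_M}\sqrt n\,|\Delta(\chi)|=O_P(\|\chi\|),\tag{19}$$
with tail bounds that do not depend on $\chi$. Since $\|\mathbf 1_I-P_l\mathbf 1_I\|^2\le C\min(|I|,1/l)$, (6) gives $\mathbb E\|\Xi-P_l\Xi\|^2\le Cnl^{-c}$. So $\Delta(\Xi)=O_P(1)$, and $\Delta(\Xi-P_l\Xi)$ is negligible.

Next let $y_i=\Delta(I_i)/\Lambda_0(I_i)$, and define $y_i'$ in the same way from $P_l\Delta$. The measures $\Delta$ and $P_l\Delta$ give the same mass to each complete step contained in $I_i$. Hence (10) and (18) give, uniformly in $i$ and $\Lambda$,
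$$|y_i|\le O_P(n^{-1/2})|I_i|^{\sigma-1},\qquad|y_i-y_i'|\le O_P(n^{-1/2})|I_i|^{-1}\min(|I_i|,1/l)^\sigma.$$
These bounds tend to zero. As $2-2\sigma<\beta$, (6) shows that $\sum\psi(y_i)=O_P(1)$ and that $\sum|\psi(y_i)-\psi(y_i')|$ is negligible.

We have proved that $\sup|A(\Lambda)|=O_P(1)$, which gives the lower bound on $R$. We have also proved that $\eta=\sup|A(\Lambda)-A(P_l\Lambda)|$ is negligible.

It remains to pass to conditional expectations. For finite or infinite $l$,
$$A(P_l\Lambda)\le\Delta(P_l\Xi)\le T_l+\delta M^2+M'\|\Xi''\|/\sqrt n,$$
where $M'=O_P(1)$ depends only on $Y$. The $k$ values of $\Xi''$ are centred local sums whose terms are bounded by multiples of $N_Q+1$. So $\|\Xi''\|/\sqrt n$ has bounded exponential moments of every order. By Lemma 7,
$$\mathbb E\Big[\mathbf 1_\Omega\sup_{\mathcal N_M}\exp(2A(P_l\Lambda))\Bigm|Y\Big]=O_P(1),$$
uniformly in $l$. The contributions of $\Omega$ to $R(\Lambda)$ and $R(P_l\Lambda)$ therefore differ by at most $O_P(1)\,\mathbb E[\min(1,\eta)^2\mid Y]^{1/2}$, which is negligible.

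The contribution of $\Omega^c$ to $R(\Lambda)$ is $o_P(1)$ by (15). For fixed finite $l$, the same holds for $R(P_l\Lambda)$, because $\|P_l\Xi\|/\sqrt n$ also has bounded exponential moments. The lower bound on $R$ allows us to take logarithms. $\square$

We can now prove the first main result.

**Theorem 1.** *Let $F$ have a density on $[a,b]$, $a>0$, that is bounded above and away from zero, and let $\lambda>0$ be arbitrary. W.h.p. an NPMLE exists, and every NPMLE is carried by the exposed radii. Moreover,*
$$\sup_{a\le r\le b}\big|\hat\Lambda[a,r]-\Lambda_0[a,r]\big|=O_P(n^{-1/2}).$$

*Proof.* The first claim is contained in Proposition 3. For $\Lambda=g\Lambda_n\in\mathcal L_{K_0}$, write $P_k\Lambda=\theta\Lambda_0$, $g^\circ=g/\theta$ and $\Lambda^\circ=g^\circ\Lambda_n$. On $\Omega'$ we have $\Lambda^\circ\in\mathcal L_K$, and $P_k\Lambda^\circ=\Lambda_0$. Each $I_i$ lies in one bin, so
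$$-\sum_j\psi(g_j-1)+A(\Lambda)=\log\rho_\theta-\sum_j\psi(g_j^\circ-1)+A(\Lambda^\circ).$$
Since $(\Lambda^\circ-\Lambda_0)(\Xi'')=0$, the right side is at most $\log\rho_\theta+T_\infty-\delta\sum_j(g^\circ_j-1)^2$.

Use (15) and Hölder's inequality with exponents $\nu$ and $t$. By Lemma 7, uniformly over $\mathcal L_{K_0}$,
$$\ell(g)\le-\delta\sum_j(g_j^\circ-1)^2+\frac1\nu\Big\{\log\mathrm{LR}(\theta^\nu)+n\Lambda_0\big(\theta^\nu-1-\nu(\theta-1)\big)\Big\}+O_P(1).$$
By Lemma 4(i) and (17), the expression in braces is at most $-\frac12c_0n\|\sqrt\theta-1\|^2+O_P(1)$. On $\Omega'$,
$$\sum_j(g_j-1)^2\le C\sum_j(g_j^\circ-1)^2+Cn\|\sqrt\theta-1\|^2.$$
Hence $\ell(g)\le-c\sum_j(g_j-1)^2+O_P(1)$. On the other hand, $\ell(1)\ge-O_P(1)$ by Lemma 8. Writing $\hat\Lambda=\hat g\Lambda_n$, we conclude that
$$\sum_j(\hat g_j-1)^2=O_P(1).\tag{20}$$
Put $D_n=\sqrt n(\hat\Lambda-\Lambda_0)$. From (10), (18) and (20),
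$$\sup_I\,|D_n(I)|/\max(|I|,\tau)^\sigma=O_P(1).\tag{21}$$
This proves the theorem. $\square$

### 5.3. Asymptotic normality and efficiency

The limit is identified by perturbing the maximizer, in the manner of Murphy and van der Vaart (2000).

**Theorem 2.** *Let $F$ be as in Theorem 1 and let $\lambda$ be regular, which excludes at most countably many values. For every $\chi\in L^2(\Lambda_0)$,*
$$\sqrt n\,(\hat\Lambda-\Lambda_0)(\chi)=S_n(\mathcal I^{-1}\chi)+o_P(1).\tag{22}$$
*The process $\sqrt n(\hat\Lambda[a,r]-\Lambda_0[a,r])$ converges weakly in $\ell^\infty[a,b]$ to a centred Gaussian process with covariance $\langle\mathbf 1_{[a,r]},\mathcal I^{-1}\mathbf 1_{[a,r']}\rangle$.*

*The NPMLE is efficient: it is regular along the paths $(1+f/\sqrt n)\Lambda_0$ with $f$ bounded, and the limit law of every regular estimator is the convolution of this Gaussian law with another law.*

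*Proof.* Fix a step function $v$ and a real number $u$. Let $l$ be a multiple of $k$ with $P_lv=v$. We compare $\hat\Lambda$ with $\Lambda^u=(1+uv/\sqrt n)\hat\Lambda$. By (20), both lie in $\mathcal N_M$ with probability close to one when $M$ is large.

The first term of (14) changes by
$$\sum_j\Big\{\log\Big(1+\frac{uv(r_j)}{\sqrt n}\Big)-\hat g_j\frac{uv(r_j)}{\sqrt n}\Big\}=u(G_n-D_n)(e_nv)-\frac{u^2}2\langle v,e_nv\rangle+o_P(1).$$
In the second term, Lemma 8 lets us apply $P_l$ to both measures at negligible cost. Write $P_l\hat\Lambda=(1+f/\sqrt n)\Lambda_0$. Then $f=O_P(1)$ for fixed $l$, and $\langle f,\chi\rangle=D_n(P_l\chi)$. Passing to $\Lambda^u$ replaces $f$ by $f+uv+o_P(1)$. By (7) and (8), uniformly over bounded sets of $l$-step functions,
$$\log R\big((1+f/\sqrt n)\Lambda_0\big)=S_n(f)-G_n(e_nf)-\tfrac12\langle f,(\mathcal I-e_n)f\rangle+o_P(1).$$
Adding the two changes, we find that, up to a negligible term,
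$$\log\frac{L(\Lambda^u)}{L(\hat\Lambda)}=u\Big\{S_n(v)-D_n\big(e_nv+P_l(\mathcal I-e_n)v\big)\Big\}-\frac{u^2}2\langle v,\mathcal Iv\rangle.$$
By (19) and (20), $D_n(\chi)=O_P(\|\chi\|)$. As $e_n$ converges uniformly, deleting $P_l$ in the last display causes another negligible error. The left side is at most zero for both signs of $u$. Letting $n\to\infty$, then $l\to\infty$ and finally $u\to0$, we obtain
$$D_n(\mathcal Iv)=S_n(v)+o_P(1).$$
Both $D_n(\mathcal Iv)$ and $S_n(v)$ are $O_P(\|v\|)$, so this extends to all $v\in L^2(\Lambda_0)$. Since $\mathcal I$ is invertible, (22) follows.

Proposition 2(i) gives the finite-dimensional limits, and (21) gives tightness. By (8) and Le Cam's third lemma, the limit of $D_n(\chi)$ under $(1+f/\sqrt n)\Lambda_0$ is shifted by $\langle\mathcal I^{-1}\chi,\mathcal If\rangle=\langle\chi,f\rangle$. This is exactly the shift of the parameter, so the estimator is regular. Finally, (8) is local asymptotic normality with inner product $\langle\cdot,\mathcal I\cdot\rangle$. The convolution theorem (van der Vaart and Wellner (1996), Theorem 3.11.2) gives the last assertion. $\square$

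In particular, at regular $\lambda$ the estimated intensity satisfies
$$\sqrt n\,(|\hat\Lambda|-\lambda)\to\mathcal N\big(0,\langle1,\mathcal I^{-1}1\rangle\big),\qquad\lambda\le\langle1,\mathcal I^{-1}1\rangle\le\frac\lambda{1-p}.$$
The lower bound is the variance when all germs are seen, and the upper bound is that of the tangent point estimator. By the delta method, $\hat\Lambda/|\hat\Lambda|$ is then an efficient estimator of the radius distribution function.

## 6. Discussion and open questions

By Theorem 1, w.h.p. it suffices to maximize over weights on the exposed radii, and this does not require knowledge of $a$ or $b$. Equation (13) is the fixed point equation of the EM algorithm, whose E-step is an expectation under a conditional Boolean model. Our theorems concern global maximizers. They do not assert uniqueness, and they give no bound on the cost of computing one.

We do not know whether irregular intensities exist. Such an intensity would be a jump of the Fisher information per unit area. The rate of convergence in Theorem 1 would still hold there, but we have not identified a limit law.

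The restriction to the plane enters through the list of degeneracies and, more seriously, through Lemma 2. In higher dimensions the number of holes can grow faster than linearly in the number of balls. Unbounded radii, and densities that vanish somewhere in $[a,b]$, are not covered either.
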